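# Correlation clustering below 4/3 in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lolck, Thorup and Yan recently gave a $2.9991$-approximation for correlation clustering in $O(m\log n)$ time. We improve the ratio to $4/3-10^{-40}$ and the expected time to $O(m+n\log n)$. A ratio below $4/3$, the integrality gap of the cluster LP, was previously known only in polynomial time, where Azizeddin and Kipouridis obtained $4/3-10^{-63}$. We make their LP rounding local, and replace their semidefinite program by a constant number of calls to an $O(n\log n)$ time algorithm for almost satisfiable parity equations.

## 1 Introduction

In correlation clustering we are given an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, and must partition $V$ into clusters. A clustering pays one for each edge between two clusters and one for each non-edge inside a cluster. We write $\mathrm{OPT}$ for the minimum cost.

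### 1.1 Prior work

The problem is due to Bansal, Blum and Chawla [BBC04]. The pivot algorithm of Ailon, Charikar and Newman [ACN08] repeatedly removes a random vertex together with its neighbours, and is a linear time $3$-approximation. LP methods lowered the ratio to $2.06$ [CMSY15], $1.994+\varepsilon$ [CLN22] and $1.73+\varepsilon$ [CLLN23]. The cluster LP then gave $1.485+\varepsilon$ [CCL+24] and $1.3865+\varepsilon$ [GS26]. Most recently, Azizeddin and Kipouridis [AK26] showed that its integrality gap is exactly $4/3$. By adding a semidefinite program, they reached $4/3-10^{-63}$ in polynomial time.

A second line of work concerns running time. Local search gives $1.847$ in sublinear time [CLP+24], and the $1.485$ rounding has sublinear and linear time implementations [CCL+25a, CCL+25b]. No analysis against the value of the cluster LP alone can pass $4/3$.

Among simple algorithms, Behnezhad et al. [BCC+24] modify the pivot step to get $2.997$. Lolck, Thorup and Yan [LTY26] remove near-cliques between pivot steps and get $2.9991$ in $O(m\log n)$ time.

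### 1.2 Technical Overview

Our result improves both bounds of [LTY26, Theorem 1], as well as the ratio of [AK26].

**Theorem 1.** *There is a randomized algorithm that runs in expected time $O(m+n\log n)$ and returns a clustering of expected cost at most $(4/3-10^{-40})\,\mathrm{OPT}$.*

The hidden constants are enormous, so unlike [LTY26] we make no claim of practicality. The proof uses results of [AK26], stated as Lemma 7, whose verification there is computer-assisted. Our own arguments need no computation.

Most of the work is done on graphs whose closed neighbourhoods have at most $D=O(1)$ vertices. Let $\mathcal S$ be the family of connected sets of at most $2D$ vertices. It has $O(n)$ members and contains every optimal cluster. Let $z^*\in\{0,1\}^{\mathcal S}$ indicate a fixed optimal clustering.

A *cover* gives weights $z_S\ge0$ to sets so that $\sum_{S\ni u}z_S=1$ for every vertex $u$. Put $y_T=\sum_{S\supseteq T}z_S$ and $x_{uv}=1-y_{uv}$, and define
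$$\mathrm{obj}(z)=\sum_{uv\in E}x_{uv}+\sum_{uv\notin E}y_{uv},\qquad \mathrm{dev}(z)=\sum_{uv\in E}x_{uv}\left(x_{uv}-\tfrac12\right)^2+\sum_{uv\notin E}y_{uv}.$$

There are four ingredients. The first attains the rounding guarantee of [AK26] in linear time, up to an additive term.

**Theorem 2.** *Fix $D$ and $\varepsilon>0$. Given a cover $z$ on $\mathcal S$, we can find in expected $O(n)$ time a clustering of expected cost at most $\frac43\mathrm{obj}(z)-10^{-4}\mathrm{dev}(z)+\varepsilon n$.*

When $\mathrm{dev}(z)$ is small, a typical vertex has two possible clusters, each of weight about $1/2$. Making these choices consistently is a system of parity equations. General semidefinite solvers [AK16] would cost extra logarithmic factors, which we avoid as follows.

**Theorem 3.** *Consider $N$ equations $\sigma_u=\pm\sigma_v$ on distinct pairs of $\pm1$ variables, with each variable in $O(1)$ equations. There is an $O(N\log N)$ time algorithm that, if some assignment violates at most $10^{-10}N$ equations, finds one violating at most $N/50$ with probability at least $1/10$.*

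The system obtained from an arbitrary cover need not be almost satisfiable. If it is not, we learn a direction in which the cover differs from $z^*$.

**Theorem 4.** *Fix $D$ and $\varepsilon>0$. There is $\xi>0$ such that, given a cover $z$ on $\mathcal S$, we can find one of the following in expected $O(n\log n)$ time, with arbitrarily small constant error probability:*

- *a clustering of cost at most $\frac54\mathrm{obj}(z)+3\cdot10^{34}\,\mathrm{dev}(z)+\varepsilon n$;*
- *a vector $c\in[-1,1]^{\mathcal S}$ with $c\cdot(z-z^*)\ge\xi n$.*

The last ingredient removes the degree bound.

**Theorem 5.** *Suppose that for every fixed $D$ there is an $\alpha$-approximation in expected $O(n\log n)$ time. Then for every fixed $\varepsilon>0$, general graphs have an $(\alpha+\varepsilon)$-approximation in expected $O(m+n\log n)$ time.*

We combine these in the round-or-cut style of [CFLP00]. Every cut has margin $\Omega(n)$, so a constant number of gradient steps suffices.

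**Algorithm 1** (bounded degree). Record the all-singleton clustering and set $w=0\in\mathbb R^{\mathcal S}$. Repeat the following $T$ times, then return the best recorded clustering.

1. Let $a_u=\sum_{S\ni u}w_S$ and $e=\sum_u|a_u-1|$. If $e\ge\xi n/(4D+4)$, set $c_S=\frac1{2D}\sum_{u\in S}\mathrm{sign}(a_u-1)$ and go to step 5.
2. Divide each $w_S$ by $\max(1,\max_{u\in S}a_u)$ and add weight to singletons to obtain a cover $z$. The stored vector $w$ is not changed.
3. Apply Theorem 4 to $z$. If it returns a vector $c$, go to step 5.
4. Record its clustering and those from a constant number of runs of Theorem 2. Set $c_S$ to the number of non-edges minus the number of edges inside $S$, divided by $2D^2$.
5. Replace $w$ by $\max(0,w-\eta c)$.

*Proof of Theorem 1.* First let $D$ be constant. Output and remove all components that are cliques. Every remaining vertex lies in an induced path on three vertices. Each such path contains a disagreement, and each pair lies in at most $2D$ of them. Hence $\mathrm{OPT}\ge n/(6D)$.

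We may assume $\xi\le\varepsilon/(2D^2)$. Put $\xi'=\xi/(8D(D+1))$ and $\eta=\xi'n/|\mathcal S|$, and take a constant $T>|\mathcal S|/(\xi'^2n)$. By repetition and Markov's inequality, the following holds with probability $1-\varepsilon$: all calls to Theorem 4 are correct, and step 4 always records a clustering within $\varepsilon n$ of the bound in Theorem 2. Assume this event.

Let $\alpha_0=4/3-1.6\cdot10^{-40}$. Step 4 records a clustering of cost at most $\alpha_0\,\mathrm{obj}(z)+2\varepsilon n$. This follows from Theorem 4 if $\mathrm{dev}(z)\le\mathrm{obj}(z)/(6\cdot10^{35})$, and from Theorem 2 otherwise.

Suppose step 4 is never reached with $\mathrm{obj}(z)\le\mathrm{OPT}+\varepsilon n$. We claim that $c\cdot(w-z^*)\ge\xi'n$ in every iteration. In step 1 this product is $e/(2D)$. Step 2 removes weight at most $\sum_u(a_u-1)_+\le e$ and adds at most $(2D+1)e$, so $\|z-w\|_1\le\xi n/2$. The vectors of steps 3 and 4 satisfy $c\cdot(z-z^*)\ge\xi n$, since in step 4 this product is $(\mathrm{obj}(z)-\mathrm{OPT})/(2D^2)$. The claim follows.

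Each iteration therefore lowers $\|w-z^*\|_2^2$ by at least $2\eta\xi'n-\eta^2|\mathcal S|=\xi'^2n^2/|\mathcal S|$. It starts at most $n$, which contradicts the choice of $T$.

So the expected cost is at most $\alpha_0\mathrm{OPT}+(4+D)\varepsilon n$. For small $\varepsilon$ this is at most $(4/3-1.5\cdot10^{-40})\mathrm{OPT}$. Theorem 5 completes the proof. ∎

### 1.3 Structure of the paper

Section 2 states the results we quote. Sections 3, 4, 5 and 6 prove Theorems 2, 3, 4 and 5, respectively. Three lemmas are proved in the appendices.

## 2 Preliminaries

Arithmetic and random sampling take unit time, and approximation ratios are in expectation. The neighbourhood $N(v)$ includes $v$, and $d(v)=|N(v)|$. As in [LTY26], a set $K$ is *$\varepsilon$-good* if $|N(u)\triangle K|\le\varepsilon|K|$ for all $u\in K$. The distances $x_{uv}$ of a cover satisfy the triangle inequality.

The analysis of [ACN08] constructs a fractional packing of induced three-vertex paths whose value is a third of the expected cost. This gives the following.

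**Lemma 6** ([ACN08]). *If a set $F$ of pairs contains one of the three pairs of every induced three-vertex path, then the pivot algorithm has expected cost at most $3|F|$.*

Restricting a cover to $W\subseteq V$ means intersecting its sets with $W$. Given functions $b^+$ and $b^-$, the *budget* of a pair is $b^+(x_{uv})$ for an edge and $b^-(x_{uv})$ for a non-edge. Let $\Phi(W,z)$ be the total budget inside $W$. For $C\subseteq W$, let $\Delta(C)$ be the budget of the pairs of $W$ that meet $C$. Let $\mathrm{cost}(C)$ count the non-edges inside $C$ and the edges from $C$ to $W\setminus C$.

A cover $z$ of $W$ is *vertex-optimal* if, for every $u$, it minimizes $\Phi$ among all covers with the same restriction to $W\setminus\{u\}$.

**Lemma 7** ([AK26]). *There are functions $b^\pm:[0,1]\to[0,2]$ with $b^+(0)=b^-(1)=0$, $\frac34<(b^+)'<3$, $-3<(b^-)'<0$ and $6$-Lipschitz derivatives, such that the following hold in every graph.*

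*(a) Let $Z=\sum_Sz_S$. Draw a Poisson number of sets, with mean $\frac23\ln\frac{16}7\cdot Z$, independently with probabilities $z_S/Z$. Make a cluster from the still unclustered vertices of each, and let $W$ be what remains. The cost paid plus $\Phi(W,z)$ has expectation at most $\frac43\mathrm{obj}(z)-10^{-4}\mathrm{dev}(z)$.*

*(b) If $z$ is a vertex-optimal cover of $W\ne\emptyset$, then some nonempty $C\subseteq W$ has $\mathrm{cost}(C)\le\Delta(C)$.*

The functions are those of equation (3.2) and Lemma 3.2 of [AK26], and (a) is their Lemma 4.2. Part (b) is a special case of their analysis of one pivot iteration (their Section 4, outlined in their Section 2.1). That iteration first applies sequences of moves, each changing the memberships of one vertex and lowering $\Phi$. It accumulates a gain $R$ that is at most the decrease in $\Phi$, and its pivot cluster satisfies $\mathbb E[\Delta(C)-\mathrm{cost}(C)]\ge-R$. At a vertex-optimal cover no move is made and $R=0$.

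## 3 The pivot in the absence of improving moves

We first run Lemma 7(a), which takes expected $O(n)$ time since $Z\le n$. It remains to cluster $W$ at cost $\Phi(W,z)+\varepsilon n$. We cannot afford to make $z$ exactly vertex-optimal. Instead we show that an approximately optimal cover becomes exactly optimal when each vertex is given a twin.

Choose $c_0>0$ with $(b^-)'\le-c_0$ on $[0,1]$. Put $s=\lceil2D+3D/c_0\rceil$, and let $q\ge48s$ be a large integer constant. Round all weights down to multiples of $1/q$ and restore the cover with singletons. This changes $O(n)$ distances by $O(1/q)$, and hence $\Phi$ by at most $\varepsilon n$. The cover is now a multiset of *bags* of weight $1/q$ and size at most $s$, with every vertex in $q$ bags.

A bag not containing $u$ is *available* to $u$ if it contains a neighbour of $u$ and has fewer than $s$ vertices. We also make $q$ empty bags available. A *move* takes $u$ out of $j\ge1$ bags and puts it into $j$ available bags. It is *improving* if it lowers $\Phi$ by more than $j/(4q)$.

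**Lemma 8.** *If $W\ne\emptyset$ and no move is improving, then some nonempty $C$ has $\mathrm{cost}(C)\le\Delta(C)$.*

*Proof.* Fix $u$. Any cover with the same restriction to $W\setminus\{u\}$ puts $u$ in a fraction $f_A\in[0,1]$ of each bag $A$, including the empty ones, with $\sum_Af_A=q$. Let $\tau=\frac1q\sum_{A\ni u}(1-f_A)$ be the weight moved. We claim that $\Phi$ drops by at most $3\tau/8$.

Consider an unavailable bag that does not contain $u$. At any distances, the derivatives of the budgets between $u$ and this bag have negative sum. Either all these pairs are non-edges, or the sum is at most $3D-c_0(s-D)<0$. Shifting $f_A$ from this bag to empty bags thus preserves $\tau$ and does not increase $\Phi$. So we may assume that no such bag is used.

Dependent rounding [Sri01] gives a random $0/1$ vector with mean $f$, sum $q$ and nonpositive covariances. It describes a move, possibly trivial, with $\mathbb E j=\tau q$. Its expected decrease of $\Phi$ is therefore at most $\tau/4$. Moreover,
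$$\sum_v\mathrm{Var}(x_{uv})\le\frac s{q^2}\sum_Af_A(1-f_A)\le\frac{2s\tau}q.$$
As the derivatives are $6$-Lipschitz, rounding raises $\Phi$ by at most $6s\tau/q\le\tau/8$ in expectation. This proves the claim.

Now replace every vertex by two adjacent twins, in the graph and in the bags. If one twin moves weight $\tau$, the budget of its pair with the other rises by at least $3\tau/4$. Its remaining budgets fall by at most $2\cdot3\tau/8$ in total. The doubled cover is therefore vertex-optimal, and Lemma 7(b) gives a nonempty set $C'$ with $\mathrm{cost}(C')\le\Delta(C')$.

Choose one twin of each vertex uniformly and independently, and let $C$ consist of the vertices whose chosen twin lies in $C'$. Twin pairs have budget zero, so
$$\mathbb E[\Delta(C)-\mathrm{cost}(C)]\ge\tfrac14\big(\Delta(C')-\mathrm{cost}(C')\big)\ge0.$$
The empty set contributes zero, and $C$ is nonempty with positive probability. Some nonempty outcome therefore works. ∎

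*Proof of Theorem 2.* Call two vertices *linked* if they are adjacent or share a bag. Each vertex has at most $D+qs$ links, and unlinked pairs have budget zero. If $C$ satisfies Lemma 8, then so does one of its components under links. Also $|C|=O(1)$, because $\binom{|C|}2-D|C|\le\mathrm{cost}(C)\le2(D+qs)|C|$.

We repeatedly make an improving move, or output and remove a link-connected set of constant size with $\mathrm{cost}(C)\le\Delta(C)$. By Lemma 8 this continues until $W$ is empty. The cost paid plus $\Phi$ never increases. Since $\Phi=O(n)$, there are $O(n)$ operations. Whether an operation is possible at a vertex depends on a neighbourhood of constant size. We keep a queue of vertices to examine, and each operation adds $O(1)$ vertices to it. The total time is $O(n)$. ∎

## 4 Solving almost satisfiable equations

Following Trevisan [Tre12], we repeatedly fix some variables by rounding a vector of large Rayleigh quotient. To be fast, we need such vectors with their mass spread over many coordinates. A few matrix multiplications either find one, or show that a power of the matrix has small Frobenius norm. In the second case we can pass to a much smaller sample. Random walks were used for a related purpose by Kale and Seshadhri [KS11].

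Here $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathcal R_Q(F)=\mathrm{tr}(F^\top QF)/\|F\|^2$. We write $Q_U$ for $Q$ with the rows and columns outside $U$ set to zero. For $Q\succeq0$ the sequence $\mathrm{tr}(H^\top Q^iH)$ is log-convex, so
$$\mathcal R_Q(Q^tH)\ge\big(\|Q^tH\|/\|H\|\big)^{1/t}.\tag{1}$$
The next two lemmas are proved in Appendix A.

**Lemma 9.** *Let $0\preceq Q\preceq I$ be $n\times n$. Let $t\ge1$ be an integer, $\lambda<1$ and $0<\eta\le\min(\lambda,\frac12)$. Put $r=\lceil\frac2\eta\ln(2\lambda^{-2t})\rceil+1$, and assume $\eta n\ge r$. Using $O(tr^3/\eta^2)$ products of $Q$ with a vector, each with $O(n)$ extra work, we find one of the following with probability $0.99$:*

1. *a matrix $Y$ with $O(r^3/\eta^2)$ columns and squared row norms at most $2$, such that $\|Y\|^2\ge\eta n$ and $\mathcal R_Q(Y)\ge(\sqrt\lambda-\sqrt\eta)^2$;*
2. *a set $U$ with $|U|\ge(1-2\eta)n$ and $\|Q_U^t\|^2\le2n\lambda^{2t}$.*

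**Lemma 10.** *Let $R$ contain each row of a matrix $A$ independently with probability $p$, and let $A^w$ denote column $w$. Then*
$$\mathbb E\sup_{\|h\|_\infty\le1}\Big(\frac1p\sum_{v\in R}|(Ah)_v|-\|Ah\|_1\Big)\le\frac2{\sqrt p}\sum_w\|A^w\|.$$

**Lemma 11.** *Let $\zeta=10^{-8}$, let $N$ be sufficiently large, and put $L=(\ln N)^{1/20}$. Let $M\succeq0$ be $N\times N$, with $O(1)$ nonzeros per row and absolute row sums at most $1$. Suppose $\mathcal R_M(x)\ge1-\zeta$ for some $x\in\{\pm1\}^N$. In $O(NL^{10})$ time, with probability at least $1/2$, we find $f\in[-1,1]^N$ with $\|f\|^2\ge N/L^9$ and $\mathcal R_M(f)\ge1-225\zeta$.*

*Proof.* Apply Lemma 9 to $M$ with $t=k=\lceil\ln L/(2\zeta)\rceil$, $\lambda=1-110\zeta$ and $\eta=\zeta^2$. This takes $N(\log L)^{O(1)}$ time.

In the first outcome, $\mathcal R_M(Y)\ge1-112\zeta$. Columns of quotient at least $1-224\zeta$ then carry at least half of $\|Y\|^2$. Return the longest of them, divided by $\sqrt2$.

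In the second outcome put $B=M_U^k$. Removing $2\zeta^2N$ coordinates lowers $x^\top Mx$ by at most $4\zeta^2N$. Using Jensen's inequality, we get
$$\|B\|^2\le2NL^{-110},\qquad x^\top Bx\ge|U|(1-1.5\zeta)^k\ge N/L.$$
Below, hidden constants are chosen so that each of the constantly many probabilistic estimates fails with probability at most $1/100$.

*Sampling.* Sample a row set $R$ and a column set $R'$ independently at rate $p=L^{-100}$. Both have size $\Theta(pN)$. The variable $p^{-2}x_R^\top B_{RR'}x_{R'}$ has mean $x^\top Bx$ and variance at most $2\|Bx\|^2/p+\|B\|^2/p^2=O(N/p^2)$. So it is at least $0.9N/L$.

Choose $s=\Theta(L^9)$ with $s/p$ an integer, and start $s/p$ walks of length $k$ from each $v\in R\cap U$. A walk steps from $u$ to $u'$ with probability $|(M_U)_{uu'}|$, multiplying its sign by the sign of that entry, and otherwise dies. For $w\in R'$, let $\hat B_{vw}$ be the signed number of walks from $v$ ending at $w$, divided by $s$. Then $\mathbb E\hat B=B_{RR'}/p$, and the walks take $O(Nsk)$ time.

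By Markov's inequality, the number of walks ending in $R'$ is $O(spN)$, and so is its expectation given $R,R'$. For fixed sign vectors $y,y'$, the quantity $y'^\top\hat By$ is thus a sum of independent terms bounded by $1/s$, with total variance $O(pN/s)$. Bernstein's inequality and a union bound over the $2^{O(pN)}$ pairs give
$$\|(\hat B-B_{RR'}/p)y\|_1=O(pN/\sqrt s)\quad\text{for all }y\in[-1,1]^{R'}.\tag{2}$$
In particular, $\|\hat Bx_{R'}\|_1\ge pN/(2L)$.

*Solving the sample.* Split each row of $\hat B$ of absolute sum $\ell$ into $\max(1,\lceil\ell\rceil)$ equal parts, and do the same for columns. The resulting matrix $A$ has $\Theta(pN)$ rows, $n'=\Theta(pN)$ columns, and absolute row and column sums at most $1$. It can be applied implicitly in $O(spN)$ time. The matrix $Q=A^\top A$ satisfies $0\preceq Q\preceq I$. By Cauchy–Schwarz, the sign vector inherited from $x$ has quotient at least $a$, for a known $a=\Theta(L^{-2})$.

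Apply Lemma 9 to $Q$ with $\lambda=a/8$, $\eta=a/32$ and $t=\lceil\ln n'\rceil$. After any $an'/16$ coordinates of this sign vector are set to zero, its image under $A$ still has norm at least $\frac34\sqrt{an'}$. The restricted matrix therefore has an eigenvalue of at least $4\lambda$, which rules out the second outcome.

So we obtain $Y$ with $\mathrm{tr}(Y^\top QY)=\Omega(a^2n')$. For a Gaussian vector $g$, put $y_v=\|Y_v\|\,\mathrm{sign}\langle Y_v,g\rangle/\sqrt2$. Nesterov's inequality for positive semidefinite forms [Nes98] gives $\mathbb E[y^\top Qy]\ge\mathrm{tr}(Y^\top QY)/\pi$. Since $y^\top Qy\le n'$, the best of $O(a^{-2})$ trials has $\|Ay\|_1\ge\|Ay\|^2=\Omega(pN/L^4)$.

Average $y$ over the parts of each column. By (2), the result $y\in[-1,1]^{R'}$ satisfies
$$p^{-2}\|B_{RR'}y\|_1=\Omega(N/L^4).$$
This stage takes $O(spN\cdot L^{11}\ln^4N)=O(N)$ time.

*Returning to the full matrix.* Extend $y$ by zeros, and let $h=\mathrm{sign}(By)$. Apply Lemma 10 to the matrix $B_{\cdot R'}/p$ with the sample $R$, and to $B$ with the sample $R'$. Both expected errors are at most $2\sqrt{N/p}\,\|B\|=O(N/L^5)$. Hence
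$$\|Bh\|_1\ge\frac1p\sum_{w\in R'}|(Bh)_w|-O(N/L^5)\ge\frac1p\|By\|_1-O(N/L^5)=\Omega(N/L^4).$$
Return $f=Bh\in[-1,1]^N$. It has $\|f\|^2\ge N/L^9$, and (1) gives $\mathcal R_M(f)\ge L^{-9/(2k)}\ge1-9\zeta$. ∎

*Proof of Theorem 3.* Small systems are solved by brute force. Replace a variable $u$ that occurs in $d_u$ equations by $d_u$ copies. For each equation on $u,v$, put the entry $\pm1/(d_ud_v)$, with the sign of the equation, between every copy of $u$ and every copy of $v$. This gives a symmetric matrix $A$ of order $2N$ with absolute row sums $1$.

An assignment of the copies yields one of the variables, by choosing a random copy of each. The expected fraction of violated equations equals the violated fraction of the weight of $A$.

Repeat the following while at least $1/100$ of the copies are unassigned. Restrict $A$ to these copies, adding the absolute values of the deleted entries to the diagonal, and put $M=(I+A)/2$. The promised assignment has quotient at least $1-100\cdot10^{-10}=1-\zeta$. Run Lemma 11 until it succeeds. Pick $\tau\in[0,1]$ uniformly, and assign $y_v=\mathrm{sign}(f_v)$ whenever $f_v^2>\tau$. Write $y_v=0$ for the other copies.

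A round assigns $\|f\|^2$ copies in expectation. Let $s_{uv}=\mathrm{sign}(A_{uv})$. The weight violated within the assigned set, plus the weight across its boundary, is at most $\sum_{u,v}|A_{uv}||y_u-s_{uv}y_v|$. Its expectation is at most
$$\sum_{u,v}|A_{uv}||f_u-s_{uv}f_v|(|f_u|+|f_v|)\le\sqrt{4f^\top(I-M)f}\cdot2\|f\|\le0.006\|f\|^2.$$

Assign the last copies arbitrarily. The expected violated fraction is at most $0.016$, so it is at most $0.02$ with probability at least $1/5$. There are $O(L^9)$ rounds in expectation, taking $O(NL^{19})=O(N\log N)$ time. Stopping at ten times this bound loses probability at most $1/10$. ∎

## 5 Pivots with almost half-integral covers

This section builds on the sign rounding of [AK26]. The pair types, wide triangles, the idea of Lemma 12 and the final use of the pivot algorithm are theirs. They take their signs from a semidefinite solution consistent with the cover. We instead reduce to one Boolean variable per vertex, which needs only the cover.

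Set $\theta=10^{-12}$ and $\gamma=10^{-9}$. An edge is *short* if $x\le\theta$ and *middle* if $|x-\frac12|\le\theta$. A non-edge is *far* if $x\ge1-\theta$. All other pairs are *bad*. Let $\mu$ count the middle edges, and let $\beta$ be the number of bad pairs plus $\sum_{uv\text{ far}}y_{uv}$. A bad edge contributes at least $\theta^2/3$ to $\mathrm{dev}(z)$ and a bad non-edge at least $\theta$. Thus
$$\beta\le3\,\mathrm{dev}(z)/\theta^2,\qquad\mu\le\mathrm{obj}(z)/(\tfrac12-\theta).\tag{3}$$

**Making twins.** Run the pivot algorithm on the graph of short edges, and call its clusters *classes*. The ends of an induced path in this graph form a bad pair. By Lemma 6, at most $3\beta$ short edges are cut in expectation. Choose a uniformly random representative of each class, and write $\bar u$ for that of $u$.

We define a *model* on $V$ in which $u$ belongs to the same cover sets as $\bar u$. Two vertices of a class are *twins*. Any other pair $uv$ takes the type of $\bar u\bar v$, except that short becomes bad. The *model cost* of a clustering counts the twin and middle pairs it separates and the far pairs it joins.

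Let $\mu'$ and $\beta'$ be the model's versions of $\mu$ and $\beta$. Representatives are uniform, so $\mathbb E\beta'\le4\beta$. We repeat the construction until $\beta'\le8\beta$.

Classes have diameter at most $2\theta$. So a pair that is bad in neither the input nor the model has the same type in both, reading twin for short. Hence $\mu'\le\mu+\beta$, and the true cost of a clustering exceeds its model cost by at most $\beta+\beta'$. From now on we work in the model.

Let $M(u)$ be the set of middle neighbours of $u$. For $v,w\in M(u)$, put
$$\rho_u(v,w)=y_{uv}+y_{uw}-2y_{uvw}.$$
This is the weight of the sets containing $u$ and exactly one of $v,w$. It is a pseudometric, and lies within $2\theta$ of $1-2y_{uvw}$. It is zero for twins and at least $1-4\theta$ for far pairs. A set containing exactly one of $v,w$ treats any third vertex $q$ like one of them, so
$$\rho_u(v,w)\le(1-\rho_u(v,q))+(1-\rho_u(w,q)).$$
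Consequently,
$$v,w,q\in M(u),\ \ qv\text{ and }qw\text{ far}\quad\Longrightarrow\quad y_{uvw}\ge\tfrac12-5\theta.\tag{4}$$
In particular, no three vertices of $M(u)$ are pairwise far.

A triangle $T=\{a,b,c\}$ of middle pairs is *wide* if $11\theta<y_T<\frac12-11\theta$. Let $U_T$ be the set of vertices that have no bad pair to $T$ and are not far from all of $T$. It is a union of classes and contains $T$.

**Lemma 12.** *Let $T$ be wide and $p\in U_T$. Then $p$ has at least two middle neighbours in $T$, and every $q\in M(p)\setminus U_T$ has a bad pair to $T$.*

*Proof.* Both claims are clear if $p$ is in the class of a corner, so assume it is not. If $pa$ were middle and $pb,pc$ far, then (4) at $a$ would give $y_T\ge\frac12-5\theta$. This proves the first claim.

Say $a,b\in M(p)$, and suppose $q\in M(p)$ is far from all of $T$. By (4), $y_{pab}\ge\frac12-5\theta$. So for each pair in $\{p,a,b\}$, the sets containing that pair but not the third vertex weigh at most $6\theta$. If $pc$ is far, then $y_T\le y_{pc}+6\theta\le7\theta$. If $pc$ is middle, then (4) gives $y_T\ge y_{pac}-6\theta\ge\frac12-11\theta$. Both contradict wideness. ∎

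**Removing easy parts.** Among the remaining vertices, let $k_u$ be the size of the class of $u$, let $m_u=|M(u)|$, and let $e_u$ count the bad pairs at $u$. Apply the following rules until neither applies.

1. If $e_u\ge\gamma m_u$, output the class of $u$ as a cluster and remove it.
2. Let $T$ be wide. If the middle pairs leaving $U_T$ number at most $1/100$ of those inside it, remove $U_T$ and cluster it optimally for the model cost.

Each vertex has $O(1)$ pairs that are not far, so this takes $O(n)$ time. Rule 1 has total model cost at most $1/\gamma$ times the number of bad pairs.

Let $\Lambda_1(z)$ be the sum of $x_{\bar u\bar v}$ over middle pairs and $y_{\bar u\bar v}$ over far pairs inside the individual sets removed by rule 2. With types and representatives held fixed, this is an affine function of $z$ with $O(1)$ coefficients. At $z^*$ it is the model cost of some clusterings of these sets, so it is at least the cost of ours.

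If our cost inside these sets exceeds $\Lambda_1(z)+\varepsilon n/2$, the scaled coefficient vector of $-\Lambda_1$ is as required by Theorem 4, and we return it. Otherwise, rule 2 costs at most $0.51+\theta$ per middle pair inside its sets, plus the sum of $y$ over far pairs, plus $\varepsilon n/2$.

**The remaining vertices.** Let $\mu_r$ count the remaining middle pairs. Now $e_u<\gamma m_u$ for all $u$, so at most $\gamma\mu_r$ bad pairs remain. The pairs in $M(v)$ that are not far form a graph of independence number at most two. The Caro–Wei bound therefore gives
$$\sum_{u\in M(v)}\frac1{k_u+m_u+e_u}\le2.\tag{5}$$

Let $F_\lambda$ be the set of pairs having a common middle neighbour $u$ with $m_u\le\lambda k_u$. The class of such a $u$ contributes at most $m_u^2/2\le\lambda k_um_u/2$ pairs, so $|F_\lambda|\le\lambda\mu_r$.

**Lemma 13.** *Every remaining wide triangle has a pair in $F_{2000\gamma}$.*

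*Proof.* Let $a$ be a corner of $T$ maximizing $d=m_a$. At most $3\gamma d$ vertices have a bad pair to $T$. By Lemma 12, $|U_T|\le3d/2$, and at most $4.5\gamma d^2$ middle pairs leave $U_T$. Since rule 2 does not apply,
$$\sum_{p\in U_T}m_p\le201\cdot4.5\gamma d^2\le905\gamma d^2.$$

The set $P=M(a)\cap U_T$ has at least $(1-3\gamma)d$ vertices. By (5) and Cauchy–Schwarz, $\sum_{p\in P}(k_p+m_p+e_p)\ge|P|^2/2$. Hence $\sum_{p\in P}k_p\ge0.46d^2$, and some $p\in P$ has $m_p\le2000\gamma k_p$. By Lemma 12 it has two middle neighbours in $T$. ∎

Call $u$ *light* if $m_u>k_u/200$. Every middle pair $uv$ has a light endpoint, since $m_u\ge k_v$ and $m_v\ge k_u$.

Each light vertex $u$ chooses a reference $r(u)\in M(u)$. For $v\in M(u)$, put $\pi_u(v)=1$ if $\rho_u(v,r(u))\le24\theta$, and $\pi_u(v)=-1$ if $\rho_u(v,r(u))\ge1-24\theta$. If neither holds, the pair $uv$ is *unaligned*. The reference is chosen to minimize the number of such $v$. By the two inequalities for $\rho_u$ above, equal values of $\pi_u$ imply $\rho_u\le48\theta$, and opposite values imply $\rho_u\ge1-48\theta$.

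**Lemma 14.** *At most $0.0017\mu_r$ pairs are unaligned.*

*Proof.* Let $F'$ consist of $F_{2000\gamma}$ and the bad pairs, so that $|F'|\le2001\gamma\mu_r$. Suppose the reference $r$ at $u$ makes $uv$ unaligned. Then $vr$ is bad or $\{u,v,r\}$ is wide. By Lemma 13, one of $uv,ur,vr$ lies in $F'$.

Choose the references uniformly at random. The first two cases contribute at most $4|F'|$ in expectation. For light $u$ we have $k_u+m_u+e_u\le202m_u$. So by (5), the sum of $1/m_u$ over light $u\in M(v)$ is at most $404$, and the third case contributes at most $808|F'|$. Finally, $812\cdot2001\gamma<0.0017$. ∎

Give each light vertex a variable $\sigma_u\in\{\pm1\}$. For each aligned middle pair with two light endpoints, impose the equation
$$\pi_u(v)\sigma_u=\pi_v(u)\sigma_v.\tag{6}$$

**Lemma 15.** *Given an assignment violating $j$ equations, we can cluster the remaining vertices in $O(n)$ time at expected model cost at most $0.53\mu_r+4j$.*

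*Proof.* Let $F$ consist of $F_{1/200}$ and the bad, unaligned and violated pairs. Then $|F|\le0.007\mu_r+j$. Each middle pair $uv\notin F$ has a well-defined *value* $\pi_u(v)\sigma_u$, computed at a light endpoint $u$. After negating $\sigma$ if necessary, at most $\mu_r/2$ pairs have value $-1$. Let $H$ be the graph of the twin pairs and the pairs of value $1$.

We check that $F$ meets every induced three-vertex path of $H$. Suppose $uv,uw\in H$ and none of $uv,uw,vw$ lies in $F$. We show that $vw\in H$.

- If $uv$ and $uw$ are twin pairs, so is $vw$.
- If $uv$ is a twin pair and $uw$ is middle, then $vw$ is middle. Since $uv\notin F_{1/200}$, the vertex $w$ is light. As $\pi_w(u)=\pi_w(v)$, the pair $vw$ has value $1$.
- If both are middle, then $u$ is light and $\pi_u(v)=\pi_u(w)$. So $\rho_u(v,w)\le48\theta$, and $vw$ is a twin or middle pair. In the latter case $v$ is light and $\rho_v(u,w)\le52\theta$. Hence $\pi_v(u)=\pi_v(w)$, and $vw$ has value $1$.

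Run the pivot algorithm on $H$. By Lemma 6, its expected model cost is at most $\mu_r/2+|F|+3|F|$. ∎

*Proof of Theorem 4.* Let $N$ be the number of equations (6). If $N<\varepsilon n/10$, take any assignment. Otherwise, run Theorem 3 a constant number of times, looking for an assignment that violates at most $N/50\le\mu_r/50$ equations.

Suppose all runs fail. Except with arbitrarily small probability, this happens only when every assignment violates more than $10^{-10}N=100\theta N$ equations. Define $\Lambda_2(z)$ by summing one term for each equation $uv$ and each of its two endpoints $u$. The term is $\rho_u(v,r(u))$ if $\pi_u(v)=1$, and $1-\rho_u(v,r(u))$ otherwise. This function is affine with $O(1)$ coefficients, and $\Lambda_2(z)\le48\theta N$.

Let $\sigma_u^*=1$ if the optimal clustering joins $\bar u$ and $\overline{r(u)}$, and $\sigma^*_u=-1$ otherwise. At $z^*$ every term of $\Lambda_2$ is $0$ or $1$. If both terms of an equation vanish, then both sides of (6) tell whether $\bar u$ and $\bar v$ are joined, so $\sigma^*$ satisfies it. Therefore
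$$\Lambda_2(z^*)-\Lambda_2(z)\ge52\theta N\ge5\theta\varepsilon n,$$
and we return the scaled coefficient vector of $-\Lambda_2$.

If we do have an assignment, Lemma 15 has expected model cost at most $0.61\mu_r+0.4\varepsilon n$. An expected constant number of repetitions achieves $0.62\mu_r+\varepsilon n/2$. Together with rules 1 and 2, the model cost is at most $0.62\mu'+\beta'/\gamma+\varepsilon n$. The true cost is then at most $0.62\mu+10^{10}\beta+\varepsilon n$, and (3) finishes the proof. ∎

## 6 Sampling in the presence of good clusters

We reduce degrees by sampling vertices, in the manner of [GGR98, BHHS11]. Sampling errors are proportional to the number of edges, which may be much larger than $\mathrm{OPT}$. We therefore first fix the good clusters, using the cleaning step of [CCL+24] that also underlies [LTY26].

Run the pivot algorithm and let $\Gamma$ be its cost, so that $\mathbb E\Gamma\le3\,\mathrm{OPT}$. For each of its clusters $P$, let $K=\{u\in P:|N(u)\triangle P|\le|P|/100\}$. If $|K|\ge0.99|P|$, call $K$ an *atom*. Atoms are $\frac1{40}$-good. Vertices outside atoms are *free*.

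The degrees of the free vertices sum to $O(\Gamma)$. Indeed, each $u\in P\setminus K$ has $d(u)\le101|N(u)\triangle P|$. If $K$ is rejected, then its degrees sum to $O(|P|^2)$, while $\sum_{u\in P}|N(u)\triangle P|\ge|P|^2/10^4$. It follows that the *base clustering*, made of the atoms and free singletons, also costs $O(\Gamma)$.

A clustering is *stable* if it cannot be improved by splitting a cluster, moving one vertex, or making an atom its own cluster. In a stable clustering, the cluster of $v$ has at most $2d(v)$ vertices. With bounded degrees, any clustering can be made stable in linear time without increasing its cost. We dissolve any cluster with more than $2D$ vertices, and perform the $O(n)$ local improvements with a queue.

The following is a version of a standard fact about atoms [CCL+24, CCL+25b].

**Lemma 16.** *If the atoms are $\frac1{20}$-good, a stable clustering puts each atom $K$ inside a cluster $C$ with $|C\setminus K|\le|K|/10$. In particular, it never joins two atoms.*

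*Proof.* Let $s=|K|$, and let $C$ maximize $|C\cap K|$. At least half of the pairs between $C\cap K$ and $C\setminus K$ are edges, so $|C\setminus K|\le s/10$.

If $|C\cap K|\le2s/3$, making $K$ a cluster joins at least $s^2/6$ new pairs. At most $s^2/40$ of these are non-edges, and at most $s^2/20$ edges are newly cut, so this is an improvement. Otherwise, moving any $v\in K\setminus C$ into $C$ gains at least $(\frac23-\frac15)s$ and loses at most $(\frac13+\frac1{20})s$. This is again an improvement, so $K\subseteq C$. ∎

To extend a solution from a sample, we use a general lemma proved in Appendix B. Consider $n$ variables with at most $k$ values each, and an objective
$$g(\psi)=\sum_vg_v(\psi_v)+\sum_{uv\in J}g_{uv}(\psi_u,\psi_v).$$
Here the graph $J$ has degree at most $\Delta$, $|g_v|\le\Delta$ and $|g_{uv}|\le1$. Let $R$ contain each variable independently with probability $p$, and put $\hat g=p^{-1}\sum_{v\in R}g_v+p^{-2}\sum_{uv\in J[R]}g_{uv}$.

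**Lemma 17.** *Fix $k$ and $\varepsilon>0$, and let $p\Delta$ be sufficiently large. Given an assignment $\phi$ of $R$, which may depend arbitrarily on $R$, we can find in $O(n\Delta)$ time a full assignment $\psi$ with $\mathbb Eg(\psi)\ge\mathbb E\hat g(\phi)-\varepsilon n\Delta$.*

We first treat a single scale of degrees.

**Lemma 18.** *Assume the hypothesis of Theorem 5, and fix $B$ and $\varepsilon>0$. Consider a graph with $\frac1{40}$-good atoms of sizes in $[d/B,d]$, with $n_F$ free vertices satisfying $d(v)\le d$, and with base cost $\Gamma_0$. In expected $O(m+n_Fd+n\log n)$ time we can find a clustering of expected cost at most $\alpha\,\mathrm{OPT}+\varepsilon(\Gamma_0+n_Fd)$.*

*Proof.* Choose a small constant $\eta\le1/(20B)$, then a large constant $\kappa$, and then a large constant $D_0$. We write $o(1)$ for quantities that these choices make arbitrarily small. If $d\le D_0$, the hypothesis applies directly. Otherwise, sample a vertex set $R$ at rate $p=D_0/d$.

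*Clustering the sample.* An atom $K$ is *typical* if $|K\cap R|$ is within $\eta D_0$ of $p|K|$ and $K\cap R$ is $\frac1{20}$-good in $G[R]$. A free vertex $v$ is typical if $|N(v)\cap R|\le3D_0$ and, for every atom $K$, the size $|N(v)\cap K\cap R|$ is within $\eta D_0$ of $p|N(v)\cap K|$.

Each atom or free vertex is typical with probability $1-o(1)$, even given that two specified vertices are sampled. For the last condition this is Chebyshev's inequality, since the variances sum over $K$ to at most $D_0$. The other conditions follow from Chernoff bounds, summed over the $O(D_0)$ expected sampled vertices of an atom.

Let $R'$ be the sampled part of the typical atoms and typical free vertices. Degrees in $G[R']$ are at most $3D_0$, and the expected optimum of $G[R']$ is at most $p^2\mathrm{OPT}$. Run the assumed algorithm on it, and make the result stable with respect to the sampled atoms.

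Define the *gain* of a clustering as the number of joined edges minus joined non-edges, among pairs with a free endpoint. By Lemma 16, our gain equals the base cost of $G[R']$ minus our cost. Each base disagreement survives in $R'$ with probability $(1-o(1))p^2$. The expected gain is therefore at least
$$p^2\big(\Gamma_0-\alpha\,\mathrm{OPT}-o(1)(\Gamma_0+n_Fd)\big).\tag{7}$$
Bound (7) survives any further expected loss of $o(1)D_0$ per sampled free vertex, because $pn_FD_0=p^2n_Fd$. Making one free vertex a singleton loses at most $6D_0$.

In clusters without an atom, repeatedly make a vertex a singleton if this loses less than $\eta D_0$. In each resulting nonsingleton cluster $C$ without an atom, every vertex has $|N(v)\cap C|\ge(|C|+\eta D_0)/2$. Any two vertices of $C$ thus have at least $\eta D_0$ common neighbours in $C$.

A free vertex clustered with an atom $K$ is adjacent to at least $0.45|K\cap R|$ vertices of $K\cap R$, by stability and Lemma 16. By typicality, $|N(v)\cap K|\ge|K|/3$.

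*Short lists of labels.* Make each sampled free vertex a *centre* with probability $\kappa/D_0$. A vertex is *crowded* if its neighbourhood has more than $6\kappa$ centres. Each free non-centre $v$ gets a list of labels, consisting of:

- the label "singleton";
- every atom $K$ with $|N(v)\cap K|\ge|K|/3$;
- every centre $c$ for which some centre $c'\in N(v)\cap N(c)$ exists and none of $v,c',c$ is crowded.

Lists have size $O(B+\kappa^2)$, and each label other than "singleton" occurs in $O(\kappa d)$ lists. An assignment of labels defines a clustering of the full graph, in which centres stay singletons. Its gain is an objective $g$ as in Lemma 17, with $\Delta\ge2d$ and $\Delta/d$ bounded independently of $D_0$. The lists depend only on the centres. Given the centres, the other free vertices are sampled independently at rate $(1-O(\kappa/D_0))p$.

We turn our clustering into an assignment $\phi$ of this sample. A vertex clustered with an atom takes that atom. Any other vertex takes the first centre of its cluster if that label is in its list, and otherwise takes "singleton".

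Fix $v$ in a nonsingleton cluster $C$ without an atom. The probability that $C$ has no centre or that $v$ is crowded is $e^{-\Omega(\eta\kappa)}$. The expected number of centres $c\in C$ that are crowded, or have no centre in $N(v)\cap N(c)\cap C$, is $O(\kappa)e^{-\Omega(\eta\kappa)}$. So $v$ is a centre or misses its label with probability $o(1)$.

Replacing sampled counts in atoms by $p$ times the true counts changes the gain by at most $3\eta D_0$ per sampled free vertex. The change of sampling rate is also negligible. Hence $p^2\,\mathbb E\hat g(\phi)$ is at least (7). Apply Lemma 17 with a sufficiently small error. The resulting clustering costs $\Gamma_0-g(\psi)$, as required. ∎

*Proof of Theorem 5.* Give each free vertex the scale $s(v)=d(v)$, and each vertex of an atom $K$ the scale $|K|$. For a large constant $B$ and a uniform $\sigma\in[0,1)$, group the vertices into bands according to the intervals $[B^{j+\sigma},B^{j+1+\sigma})$. Apply Lemma 18 to the graph induced by each band, with $d$ the top of its interval.

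The cost of separating the bands, plus the sum of their optima, is at most $\mathrm{OPT}$ plus the number of edges between bands that the optimum joins. By Lemma 16, these edges have a free endpoint, so there are $O(\Gamma)$ candidates. A candidate whose scales are within a factor $\ln B$ is separated with probability at most $\ln\ln B/\ln B$.

Suppose instead that the optimum joins $u$ and $v$ and $s(v)>s(u)\ln B$. Their cluster has at most $2d(u)\le3s(v)/\ln B$ vertices. So $v$ is free and has at most $3d(v)/\ln B$ such edges.

The expected loss from banding is thus $O(\Gamma\ln\ln B/\ln B)$. Over all bands, $\sum(\Gamma_0+n_Fd)=O(B\Gamma)$ and $\sum n_Fd=O(B(m+n))$. Choose $B$ large, then choose the error in Lemma 18 small, and use $\mathbb E\Gamma\le3\,\mathrm{OPT}$. ∎

## A Missing Proofs in Section 4

### A.1 Proof of Lemma 9

Start with $U$ containing all indices and $Y$ empty. Write $Z_v=(Q_U^{2t})_{vv}$ and $Z=\sum_vZ_v=\|Q_U^t\|^2$. For $U'\subseteq U$, Jensen's inequality applied to an eigenbasis of $Q_{U'}$ gives
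$$\|Q_{U'}^t\|^2\le\sum_{v\in U'}Z_v.\tag{8}$$

In each round, draw a fresh $n\times w$ matrix $G$ with independent uniform entries $\pm1/\sqrt w$, where $w=\Theta(r^2/\eta^2)$. Compute $F=Q_U^tG$. The squared row norm $\|F_v\|^2$ has mean $Z_v$ and variance at most $2Z_v^2/w$. So with probability $0.99$, each of the first $3r+1$ rounds satisfies
$$\sum_v\big|\|F_v\|^2-Z_v\big|\le\eta Z/4.$$

If $\|F\|^2\le n\lambda^{2t}$, return $U$. Otherwise $\mathcal R_Q(F)\ge\lambda$ by (1). Let $H$ index the $\lfloor\eta n/r\rfloor$ longest rows of $F$. There are two cases.

*The rows in $H$ carry at least an $\eta$ fraction of $\|F\|^2$.* Remove $H$ from $U$. By (8), $Z$ is multiplied by at most $1-\eta/2$. It starts at most $n$, never increases, and exceeds $n\lambda^{2t}/2$ before each such round. So this case occurs at most $r$ times and removes at most $\eta n$ indices.

*They carry less.* Set these rows to zero, obtaining $F'$. The triangle inequality gives $\|Q^{1/2}F'\|\ge(\sqrt\lambda-\sqrt\eta)\|F'\|$. Every squared row norm of $F'$ is at most $\eta\|F\|^2/|H|$. Scale $F'$ so that its longest row has norm $1$. Its squared norm is then at least $(1-\eta)|H|/\eta\ge\eta n/(2r)$.

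Append the columns of $F'$ to $Y$, and remove from $U$ every index whose row in $Y$ has norm at least $1$. Return $Y$ once $\|Y\|^2\ge\eta n$, which takes at most $2r$ such rounds. Until then, this case has removed at most $\eta n$ indices. Squared row norms of $Y$ never exceed $2$. ∎

### A.2 Proof of Lemma 10

This is a symmetrization argument, as in [RV07]. Let $\chi$ have independent random signs on $R$ and be zero elsewhere. Symmetrization bounds the left side by $\frac2p\mathbb E\sup_h\sum_v\chi_v|(Ah)_v|$. The contraction principle removes the absolute values, giving at most
$$\frac2p\,\mathbb E\sup_h\chi^\top Ah=\frac2p\sum_w\mathbb E|\langle\chi,A^w\rangle|\le\frac2p\sum_w\sqrt p\,\|A^w\|.\qquad∎$$

## B Missing Proofs in Section 6

### B.1 Proof of Lemma 17

We use a greedy extension in the style of [GGR98]. Choose a small constant $\tau$, put $t=\lceil\tau^{-3/2}\rceil$, and choose a large constant $h$. Let $q=h/\Delta$. Taking $p\Delta$ large makes $q/p$ as small as we wish.

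Start from $\phi$ and perform $t$ rounds. In round $i$, sample $Q_i\subseteq R$ at rate $q/p$, and activate each of the $n$ variables with probability $\tau$. Each active $v$ takes a value $a$ maximizing
$$g_v(a)+q^{-1}\sum_{u\in Q_i:\ uv\in J}g_{uv}(\psi_u,a),$$
using the values at the start of the round and a fixed rule for ties. At the end, variables that were never active take fixed default values. This takes $O(n\Delta)$ time.

*The value on the sample.* The displayed score is an unbiased estimate of $p$ times the contribution of $v\in R$ to $\hat g$. Its variance, averaged over $R$, is at most $\Delta^2/h$. Estimation errors therefore cost $O(\tau kn\Delta/\sqrt h)$ per round in expectation. Pairs with both endpoints active cost $O(\tau^2n\Delta)$ per round, and the default values cost $O(e^{-t\tau}n\Delta)$. For suitable $\tau$ and $h$,
$$\mathbb E\hat g(\psi)\ge\mathbb E\hat g(\phi)-\varepsilon n\Delta/2.$$

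*The value on all variables.* Put $Q=\bigcup_iQ_i$. Given the sets $Q_i$ and the activations, $\psi$ is determined by $\phi|_Q$. It thus lies in a family $\mathcal H$ of at most $k^{|Q|}$ assignments. It suffices to show $\mathbb E\max_{\mathcal H}(\hat g-g)\le\varepsilon n\Delta/2$.

Each variable lies in $Q$ with probability at most $tq$. So we can couple $R$, independently for each variable, with a rate-$p$ sample that is independent of the $Q_i$ and differs at each variable with probability at most $2tq$. Switching to this sample changes $\hat g$ by $O(tq/p)n\Delta$ in expectation, uniformly over all assignments. Let $\chi_v$ be its indicators.

Order the variables and write
$$\hat g=\sum_v\frac{\chi_v}pY_v,\qquad Y_v=g_v+\frac1p\sum_{u<v:\ uv\in J}\chi_ug_{uv}.$$
Let $\tilde g$ be the same sum with each $Y_v$ truncated to $[-3\Delta,3\Delta]$. The number of sampled neighbours of $v$, divided by $p$, has mean at most $\Delta$ and variance at most $\Delta/p$. Hence $\mathbb E\sup|\hat g-\tilde g|\le n\Delta/\sqrt{p\Delta}$. The same bound holds for $|g-\mathbb E\tilde g|$ at each fixed assignment.

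Fix an assignment and reveal the $\chi_v$ in order. The martingale differences of $\tilde g$ have the form $(\chi_v-p)c_v$ with $|c_v|\le4\Delta/p$. Here the term of $v$ contributes at most $3\Delta/p$, and each later neighbour at most $1/p$. So for $0<\nu\le1$,
$$\mathbb E\exp\Big(\frac{\nu p}{4\Delta}(\tilde g-\mathbb E\tilde g)\Big)\le\exp(np\nu^2).$$
Sum over $\mathcal H$, take logarithms, and use $\mathbb E|Q|\le tqn$. This gives
$$\mathbb E\max_{\mathcal H}(\tilde g-\mathbb E\tilde g)\le4n\Delta\Big(\frac{tq\ln k}{\nu p}+\nu\Big).$$
Take $\nu=\sqrt{tq/p}$. Once $p\Delta$ is large enough, these errors total at most $\varepsilon n\Delta/2$. ∎
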